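# Which Comparisons Make Query Containment Hard? A Four-Way Classification for Fixed Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Containment of conjunctive queries with order comparisons or SQL nulls is $\Pi_2^p$-complete, and the general tests use exponentially many databases. We determine which selection conditions are responsible. Fix the *filter* of the containing query, which may be any satisfiable Boolean combination of comparisons over the rationals, with constants and null tests. The relational atoms of both queries are arbitrary, and the contained query may carry any conjunction of comparisons and null tests. For Boolean queries under set semantics, we prove that containment is then complete for one of NP, $\Theta_2^p$, $\Delta_2^p$ and $\Pi_2^p$. All four classes occur for filters with three variables.

The classification also settles how many test databases are needed. Consider an adaptive tester that knows the filter but not the joins of the containing query, and that is told where the filter matched. It needs polynomially many canonical databases in the first three cases, and exponentially many in the fourth. For conjunctions of comparisons without constants, we give an explicit criterion for each class. For plain conjunctive queries over nulls, containment is NP-complete with one output column and $\Pi_2^p$-complete with two.

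## 1 Introduction

A query $q$ is *contained* in a query $q'$ if, on every database, each answer to $q$ is an answer to $q'$. For conjunctive queries (CQs), one evaluation of $q'$ over the canonical database of $q$ decides containment [12]. With comparisons or null values the problem becomes $\Pi_2^p$-complete [13, 15, 20], and the single database gives way to an exponential family. Sternbach and Cohen [25] recently asked how far this family can be shrunk, and bounded its size by structural parameters of the two queries. Their bounds leave open when an exponential family is unavoidable.

We answer this question in terms of the selection condition of $q'$, which we call its *filter*. We fix the filter and let the joins grow. Very similar filters then behave differently, as the following table shows. Here $\Theta_2^p=\mathrm P^{\mathrm{NP}[\log]}$ and $\Delta_2^p=\mathrm P^{\mathrm{NP}}$.

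| Filter of $q'$ | Containment | Adaptive test databases |
|---|---|---|
| $F_1$: $x\le y\wedge x\le z$ | NP-complete | polynomially many, found in polynomial time |
| $F_2$: $x\le y\wedge y\le z$ | $\Theta_2^p$-complete | polynomially many |
| $F_3$: $x\le y\wedge y\le z\wedge x<z$ | $\Delta_2^p$-complete | polynomially many |
| $F_4$: $x\le y\wedge y<z$ | $\Pi_2^p$-complete | exponentially many |

**Contributions.** Our main result is that *these four behaviors are the only ones*. It holds for every fixed satisfiable filter built from comparisons, rational constants and null tests by AND, OR and NOT.

We first count test databases (Section 3). For testers that do not see the joins of $q'$, we characterize the filters that need polynomially many adaptive tests, and those that need only one. These lower bounds use no complexity assumption. We then prove the four-way classification (Section 4). Its main ingredient is a rounding theorem for order constraints with constants: under a convexity condition, one instance on which a fixed linear program errs already yields an encoding of 3SAT. Finally, we make the classification explicit for constant-free conjunctions and for CQs over nulls (Section 5). The main text gives proof ideas, and Appendix A gives the full proofs.

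## 2 Formal Framework

**Databases and Queries.** Databases take values in $\mathbb Q\cup\{\bot\}$, where $\bot$ is the null. A *term* is a variable or a rational constant. A *basic condition* has the form $s<t$, $s\le t$, $s=t$, $s\ne t$ or $\mathsf{null}(s)$, for terms $s,t$. A comparison with a null argument is false.

A *filter* $F(y_1,\dots,y_k)$ is a satisfiable Boolean combination of basic conditions, with classical negation. Every satisfiable SQL condition built from comparisons and `IS NULL` selects the same tuples as some filter.

A query consists of relational atoms, which may contain constants, and a condition on their variables. A *join variable* occurs at least twice in the relational atoms. As in [13, 25], a satisfying valuation maps the atoms to rows, satisfies the condition, and gives every join variable a non-null value. Queries are Boolean until Theorem 5.3.

The problem $\mathrm{Cont}(F)$ asks whether $q\subseteq q'$, where the condition of $q$ is any conjunction of basic conditions and the condition of $q'$ is $F$ applied to some of its variables. The schema is part of the input. Completeness refers to polynomial-time many-one reductions.

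Apart from Theorem 5.3, all results and proofs also hold over null-free databases, after deleting $\bot$. There, output variables are removed as usual, by adding a fresh atom on the head to both queries.

**Systems and Convexity.** An *exclusion* is a formula $\neg F(\bar t)$, for a tuple $\bar t$ of terms. A *system* is a finite set of basic conditions and exclusions over a finite set of variables. An *equation* is a basic condition $s=t$. In particular, the equation $x=x$ says that $x$ is non-null.

Following Nelson and Oppen [23], we call $F$ *convex* if every satisfiable system that entails a disjunction of equations entails one of them. In that case, for every finite set of terms, a satisfiable system has a *generic* solution. This is a solution that satisfies only entailed equations between those terms.

**Canonical Databases.** The system $\Sigma_q$ consists of the conditions of $q$ and the equations $x=x$ for its join variables. Applying a solution $\theta$ of $\Sigma_q$ to the relational atoms of $q$ gives a *canonical database* $\theta(D_q)$. We call $\theta$ a *counterexample* if $q'$ is false over $\theta(D_q)$.

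A *match* $h$ sends each relational atom of $q'$ to an atom of $q$ with the same relation symbol. Each occurrence of a term in $q'$ then faces a term of $q$. The *guard* $G_h$ contains $s=t$ whenever occurrences of one join variable face $s$ and $t$, and $s=c$ whenever a constant $c$ faces $s$. The tuple $\bar t_h$ lists the terms faced by the first occurrences of $y_1,\dots,y_k$. The next lemma follows directly from the definitions and the monotonicity of queries.

**Lemma 2.1.** *We have $q\subseteq q'$ if and only if there is no counterexample. The query $q'$ is true over $\theta(D_q)$ if and only if $\theta$ satisfies $G_h$ and $F(\bar t_h)$ for some match $h$.*

**Example 2.2 (Running example).** The system $\{b\le c,\ a\le d,\ \neg F_4(a,b,c),\ \neg F_4(b,a,d)\}$ forces $b=c$ when $a\le b$, and $a=d$ when $b\le a$. It entails the disjunction of these two equations but neither one, so $F_4$ is not convex. The filters $F_1,F_2,F_3$ are convex, as the proofs for Section 5 show.

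## 3 Counting Test Databases

A *tester* is a deterministic procedure that knows $q$, the filter $F$ and the constants of $q'$, but not the relational atoms of $q'$. A *test* is a solution $\theta$ of $\Sigma_q$. If $q'$ is false over $\theta(D_q)$, the reply says so. Otherwise the reply is $\bar t_h$ for some match $h$ such that $\theta$ satisfies $G_h$ and $F(\bar t_h)$.

A database system can produce this reply by evaluating $q'$ and reporting the fields from which one satisfying valuation read $y_1,\dots,y_k$. Tests may depend on earlier replies, and the tester must decide whether $q\subseteq q'$. Let $n$ be the number of distinct terms of $q$.

**Theorem 3.1.** *Let $F$ be a filter with $k$ variables.*

1. *If $F$ is convex, then $n^k+1$ tests suffice.*
2. *If $F$ is not convex, then there are arbitrarily large queries $q$ for which every tester needs $2^{\Omega(n)}$ tests on some $q'$.*

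The tester maintains a system that every counterexample solves, and tests a generic solution of it. Genericity ensures that each reply yields a new exclusion that holds in all counterexamples.

All our lower bounds use one construction. Fix equations $E_1,\dots,E_m$. A *rule* is a Boolean circuit $C(\bar e,\bar w)$ together with a $k$-tuple of terms. It *fires* under $\theta$ if $C$ accepts some input in which $e_i=1$ only when $\theta$ satisfies $E_i$.

**Lemma 3.2.** *Given a set $B$ of basic conditions, equations, and rules, one can construct in polynomial time an instance $(q,q')$ of $\mathrm{Cont}(F)$ with $\Sigma_q=B$ and the following property. Over $\theta(D_q)$, the query $q'$ is true exactly when the tuple of some firing rule satisfies $F$, and these tuples are the possible replies. Neither $q$ nor the constants of $q'$ depend on the circuits.*

The replies are essential to Theorem 3.1. With verdicts alone, there is nothing between one test and exponentially many.

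**Theorem 3.3.** *Suppose that every satisfiable set of basic conditions that entails a disjunction of equations and formulas $F(\bar t)$ entails one of the disjuncts. Then one test suffices. Otherwise $2^{\Omega(n)}$ tests are needed in the worst case when replies report only whether $q'$ is true.*

For the filter $y_1\le y_2$, for example, two non-null variables satisfy $F(a,b)\vee F(b,a)$. A family chosen in advance, without seeing the atoms of $q'$, must therefore be exponential. Yet this filter is convex, so $n^2+1$ adaptive tests suffice.

## 4 The Complexity of Containment

### 4.1 The Four Cases

Convexity separates $\Pi_2^p$ from the other classes. A Sherali–Adams relaxation [24] separates the remaining three.

A *level-$j$ pseudo-solution* $\nu$ of a system assigns a probability distribution $\nu_W$ on assignments to every set $W$ of at most $j$ variables. Each distribution has finite support and rational probabilities. The distributions agree on common variables, and $\nu_W$ satisfies every constraint whose variables lie in $W$. Put $r=\max(k,2)$. When no level is stated, it is $r+4$. We say that $\nu$ *respects* an equation if the equation has probability one.

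The filter $F$ is *locally complete* if every system with a pseudo-solution is satisfiable. It has *local equations* if every pseudo-solution of a satisfiable system respects all equations that the system entails.

**Theorem 4.1 (Classification).** *Let $F$ be a filter.*

1. *If $F$ is convex, has local equations and is locally complete, then $\mathrm{Cont}(F)$ is NP-complete.*
2. *If $F$ is convex and has local equations, but is not locally complete, then $\mathrm{Cont}(F)$ is $\Theta_2^p$-complete.*
3. *If $F$ is convex and does not have local equations, then $\mathrm{Cont}(F)$ is $\Delta_2^p$-complete.*
4. *If $F$ is not convex, then $\mathrm{Cont}(F)$ is $\Pi_2^p$-complete.*

*In case 1, the tester of Theorem 3.1 can be run in polynomial time. In cases 2 and 3, no tester runs in polynomial time unless $\mathrm P=\mathrm{NP}$.*

### 4.2 Upper and Lower Bounds

A *derivation procedure* is a polynomial-time test $\Sigma\vdash E$, for systems $\Sigma$ and equations $E$ over a given finite set of terms. It must be monotone in $\Sigma$, accept only entailed equations, and accept all entailed equations when $\Sigma$ is satisfiable.

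**Lemma 4.2.** *The problem $\mathrm{Cont}(F)$ is always in $\Pi_2^p$. If $F$ is convex, it is in $\Delta_2^p$. If in addition there is a derivation procedure, it is in $\Theta_2^p$. If $F$ is convex and satisfiability of systems is in P, then it is in NP and the tester runs in polynomial time.*

A *3SAT encoding* for $F$ is a polynomial-time map that takes a 3CNF formula $\varphi$ to a set $B$ of basic conditions, a set $\mathcal E_\gamma$ of exclusions for each clause $\gamma$, and a set $L$ of equations. For a set $\psi$ of clauses of $\varphi$, write $\mathcal E_\psi=\bigcup_{\gamma\in\psi}\mathcal E_\gamma$. For every such $\psi$ we require

$$\psi\text{ is satisfiable}\iff B\cup\mathcal E_\psi\text{ has a solution that satisfies no equation of }L.$$

The encoding is *total* if $B\cup\mathcal E_\varphi$ is always satisfiable.

**Lemma 4.3.** *The problem $\mathrm{Cont}(F)$ is always NP-hard, and it is $\Pi_2^p$-hard if $F$ is not convex. If $F$ has a 3SAT encoding, it is $\Theta_2^p$-hard, and no tester runs in polynomial time unless $\mathrm P=\mathrm{NP}$. If $F$ has a total encoding, it is $\Delta_2^p$-hard.*

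In a total encoding, an unsatisfiable formula forces an equation instead of a contradiction. A join can detect this equation and activate the next formula. This is how the adaptive oracle calls of $\Delta_2^p$ arise.

### 4.3 From One Bad Pseudo-Solution to Hardness

**Theorem 4.4 (Rounding).** *Let $F$ be convex, let $\nu$ be a pseudo-solution of a system $\Sigma$, and let $K$ be a finite set of constants containing those of $\Sigma$ and $F$. Consider the equations between variables of $\Sigma$ and constants of $K$.*

*If every solution of $\Sigma$ satisfies an equation that $\nu$ does not respect, then $F$ has a 3SAT encoding. If, moreover, some solution of $\Sigma$ satisfies all equations that $\nu$ respects, then $F$ has a total encoding.*

The proof first uses convexity to give different variables disjoint supports. It then colors the rationals by the variables of $\Sigma$ and studies the resulting structure. If this structure cannot express 3SAT, it has operations that round every variable to a small interval. Ramsey's theorem gives a rounding in which all these intervals are distinct. That rounding is a solution, which contradicts the hypothesis.

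## 5 Explicit Criteria

Call a filter *closed* if it is true only on null-free tuples and defines a closed subset of $\mathbb Q^k$. Conjunctions of non-strict comparisons, with or without constants, are examples.

**Theorem 5.1.** *Every closed filter $F$ is convex, and $\mathrm{Cont}(F)$ is NP-complete or $\Theta_2^p$-complete.*

Now let $F$ be a constant-free conjunction of comparisons $<,\le,\ne$ that entails no equality between distinct variables. Its $<$ and $\le$ atoms generate a partial order $\preceq$ on its variables. A *cover* is a pair $(u,v)$ with $u\prec v$ and no variable strictly between them.

Let $P\subseteq\mathbb Q^k$ be the set of tuples that satisfy $u\le v$ for every cover. Then $F$ is obtained from $P$ by requiring $s\ne t$ for the pairs $\{s,t\}$ in some set $N$. Choose $N$ minimal under inclusion.

**Theorem 5.2.** *For such a filter, $\mathrm{Cont}(F)$ has the following complexity.*

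1. *Suppose $N=\emptyset$. The problem is NP-complete if all covers share their lower end or all share their upper end. Otherwise it is $\Theta_2^p$-complete.*
2. *Suppose $N$ is a single pair, which can be named $s,t$ so that $s\preceq u\prec v\preceq t$ for every cover $(u,v)$. The problem is NP-complete if there is at most one cover. Otherwise it is $\Delta_2^p$-complete.*
3. *In all other cases it is $\Pi_2^p$-complete.*

**Example 2.2 (Running example, cont.).** For $F_1$ and $F_2$ we have $N=\emptyset$, and only the covers of $F_1$ share their lower end. For $F_3$ the single pair is $\{x,z\}$, which encloses both covers. For $F_4$ it is $\{y,z\}$, which does not enclose $(x,y)$. This gives the classes in the table of Section 1.

Finally, consider CQs without conditions but with output variables, over databases with nulls. An output column that may be null acts like a null test in the filter.

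**Theorem 5.3.** *Containment of CQs over databases with nulls is NP-complete when at most one output column of $q'$ holds a non-join variable. It is $\Pi_2^p$-complete for queries with two output columns.*

## 6 Related Work

*Containment with comparisons* was placed in $\Pi_2^p$ by Klug [15] and shown complete by van der Meyden [20]. Kolaitis, Martin and Thakur [16] studied disequalities. Afrati, Li and Mitra [2] found classes in which one homomorphism suffices. Closest to our classification is the work of Afrati and Damigos [1]. They prove membership in NP for a single comparison and for several semi-interval classes, and $\Pi_2^p$-hardness for others. Their semi-interval classes allow unboundedly many comparisons, whereas we fix the filter and cover every filter. To our knowledge, the two intermediate classes are new for this problem.

*Null containment* is NP-complete for Boolean queries and $\Pi_2^p$-complete in general, by Farré et al. [13]. Sternbach and Cohen [25] obtain membership in NP when the number of toggled variables is constant. That number is unbounded in the first part of Theorem 5.3. Their test families also use the positions of the variables of $q'$, which our testers do not see, so their bounds and ours are complementary.

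*Temporal constraint satisfaction* was classified by Bodirsky and Kára [7] for relations defined without constants. Convexity and its link to injective operations are central to theory combination [6, 23], and our tester follows the lazy refinement loop of SMT solvers. Finite sampling goes back to [9]. Mottet [21] and Zhuk [27] solve the tractable temporal problems by relaxations on samples, using the existing classification. Theorem 4.4 allows constants inside relations and does not use that classification.

Its proof borrows three further ideas. Giving each variable its own sort resembles the lifted languages of [17]. The core construction is a concrete case of that in [22]. The symmetric terms are a form of the palette operations of [27].

## 7 Conclusion

For a fixed filter, containment is complete for one of four classes. Convexity decides whether polynomially many adaptive tests suffice, and linear programming finds the tests in the NP case.

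Several questions remain. Each of the three harder cases is witnessed by finite systems, but we give no algorithm that determines the case of an arbitrary filter. Our proofs use the density of $\mathbb Q$, so integer columns need new arguments. It would also be useful to classify infinite families of filters, with the filter as part of the input.

## A Full Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 3.2.** Let the rules be $(C_j,\bar t_j)$. Give the constant $0$ and each term $t$ of the input a distinct integer key $\kappa(t)$. The query $q$ has the conditions $B$, an atom $\mathrm{Val}(\kappa(t),t)$ for each such term, and the following ground atoms:

- $\mathrm{Eq}_i(1,\kappa(s),\kappa(t))$ and $\mathrm{Eq}_i(0,\kappa(0),\kappa(0))$, where $E_i$ is $s=t$;
- $\mathrm{Arg}_l(j,\kappa(t))$, where $t$ is the $l$-th term of $\bar t_j$;
- $\mathrm{Is}_j(j,1)$, and $\mathrm{Is}_j(j',0)$ for every other rule index $j'$;
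- the truth table of a ternary relation $\mathrm{Nand}$.

Each variable occurs once, so $\Sigma_q=B$. The query $q'$ has the filter $F(\bar y)$ and the following atoms:

- $\mathrm{Eq}_i(e_i,a_i,b_i)$, $\mathrm{Val}(a_i,z_i)$ and $\mathrm{Val}(b_i,z_i)$ for each equation;
- $\mathrm{Arg}_l(\xi,d_l)$ and $\mathrm{Val}(d_l,y_l)$ for each $l\le k$;
- $\mathrm{Is}_j(\xi,c_j)$ for each rule;
- $\mathrm{Nand}$ atoms that compute $\bigvee_j(c_j\wedge C_j)$, with the constant $1$ in the output position.

Over $\theta(D_q)$, the value $e_i=0$ is always available. Since $z_i$ is a join variable, $e_i=1$ is available exactly when $\theta$ satisfies $E_i$. The variable $\xi$ selects a rule $j$. The variables $y_l$ occur once and receive $\theta(\bar t_j)$, nulls included. The $\mathrm{Nand}$ atoms say that $C_j$ accepts. ∎

The number of terms of $q$ is linear in the number of input terms and rules. We use two conventions.

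First, fix a tuple that satisfies $F$. Write it as a tuple $\bar t_*$ of terms, using for each $\bot$ a fresh variable $z$ with $\mathsf{null}(z)\in B$. A rule with this tuple is *fatal*: if it fires, then $\theta$ is not a counterexample.

Second, to *impose* $\neg F(\bar t)$ is to add a rule with tuple $\bar t$. Unless stated otherwise, its circuit is constantly true.

**Proof of Theorem 3.1.** *Part 1.* Start with $\Sigma=\Sigma_q$, and maintain that every counterexample solves $\Sigma$. If $\Sigma$ is unsatisfiable, report containment. Otherwise test a solution $\theta$ that is generic for the terms of $q$ and the constants of $q'$. If $q'$ is false, report non-containment.

Suppose the reply is $\bar t_h$. Since $\theta$ is generic and satisfies $G_h$, the system $\Sigma$ entails $G_h$. By Lemma 2.1, every counterexample satisfies $\neg F(\bar t_h)$. Add this exclusion to $\Sigma$ and repeat. It is new because $\theta$ violates it, and there are at most $n^k$ exclusions over the terms of $q$.

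*Part 2.* Take a satisfiable system that entails $A_1\vee\dots\vee A_p$ but none of the equations $A_i$, with $p$ minimal. Then $p\ge2$, and each $A_i$ is the only true disjunct in some solution. Take $m$ disjoint copies of this system, put their basic conditions in $B$, and impose their exclusions.

Say that $\theta$ *supports* $u\in\{0,1\}^m$ if, in each copy $i$, it satisfies $A_1$ when $u_i=1$, and one of $A_2,\dots,A_p$ when $u_i=0$. Every solution of the copies supports some string. Every string is the only one supported by some solution.

Given a circuit $\Phi(u,w)$, add a fatal rule that fires when $\Phi(u,w)$ holds for some supported $u$ and some $w$. Lemma 3.2 gives queries with $n=O(m)$ and

$$q\subseteq q'_\Phi\iff\forall u\,\exists w\ \Phi(u,w).\tag{1}$$

Let $q'_*$ use the constantly true circuit, and let $q'_u$ use a circuit that rejects only $u$. If a test violates an imposed exclusion, reply with its tuple. Otherwise reply $\bar t_*$. Each reply is valid for $q'_*$ and for all but at most one $q'_u$. After fewer than $2^m$ tests, some $q'_u$ is still indistinguishable from $q'_*$. But $q\subseteq q'_*$ and $q\not\subseteq q'_u$. ∎

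**Proof of Theorem 3.3.** Assume the stated property, and let $\Sigma_q$ be satisfiable. Consider all equations and formulas $F(\bar t)$ over the terms of $q$ and the constants of $q'$. Some solution of $\Sigma_q$ satisfies only the entailed ones. If $q'$ is true on this test, then $\Sigma_q$ entails $G_h$ and $F(\bar t_h)$ for some match $h$, so $q\subseteq q'$.

If the property fails, take a set of basic conditions and a disjunction that witness this. Each solution has a nonempty set of true disjuncts, and no disjunct lies in all these sets. So there are two distinct minimal sets, $S_0$ and $S_1$.

Take $m$ disjoint copies. For $u\in\{0,1\}^m$, let $q'_u$ be true when some copy $i$ has a true disjunct outside $S_{u_i}$. Lemma 3.2 expresses this with one rule for each copy and disjunct, using fatal rules for equations. Add one more fatal rule, which never fires in $q'_u$ and always fires in a query $q'_*$.

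By minimality, the $2^m$ queries $q'_u$ have nonempty, pairwise disjoint sets of counterexamples. The query $q'_*$ has none. A tester that always hears "true" must meet all these sets. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.2.** Only the null variables and the order type of $\theta$ over the constants matter. So satisfiability of systems is in NP, and Lemma 2.1 places containment in $\Pi_2^p$.

Let $F$ be convex. A system entails $s=t$ exactly when adding any one of $\mathsf{null}(s)$, $\mathsf{null}(t)$ and $s\ne t$ makes it unsatisfiable. To find a generic solution, add $\mathsf{null}(x)$ whenever $x=x$ is not entailed. Add $s\neq t$ for each pair of remaining terms whose equality is not entailed. Then fix the order one pair at a time, preserving satisfiability.

The tester therefore runs in polynomial time with a satisfiability oracle. An NP oracle also finds the replies, which gives the $\Delta_2^p$ bound. If satisfiability is in P, guess the matches behind the replies, verify them, and accept if the run ends with an unsatisfiable system. This gives the NP bound.

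Now assume a derivation procedure. Let $\Sigma^*$ be the least system that contains $\Sigma_q$ and contains $\neg F(\bar t_h)$ whenever it derives all of $G_h$. By induction, every counterexample solves $\Sigma^*$.

Conversely, suppose $\Sigma^*$ is satisfiable, and let $\theta$ be a generic solution. Every guard that $\theta$ satisfies is entailed, and hence derived. So $\theta$ is a counterexample.

A sequence of at most $n^k$ matches certifies that given exclusions belong to $\Sigma^*$. Binary search with $O(\log n)$ NP queries thus finds the number of exclusions in $\Sigma^*$. One further query asks for that many certified exclusions together with a solution of them and $\Sigma_q$. This gives the $\Theta_2^p$ bound. ∎

**Proof of Lemma 4.3.** A single fatal rule with an arbitrary circuit gives NP-hardness. Equivalence (1) gives $\Pi_2^p$-hardness for non-convex filters.

*Encodings.* It is $\Theta_2^p$-hard to decide, given pairs $(\varphi_i,\psi_i)$ of 3CNF formulas, whether some $\varphi_i$ is satisfiable while $\psi_i$ is not [11]. Encode the formulas $\psi_i$ on disjoint variables. Impose the exclusions for $\psi_i$ by rules that fire when $\varphi_i$ is satisfiable. Add a fatal rule that fires when an equation of one of the sets $L$ holds. A counterexample exists exactly when $\psi_i$ is satisfiable for every satisfiable $\varphi_i$.

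With one formula and unconditional exclusions, the replies can be computed in polynomial time. A polynomial-time tester would then decide 3SAT.

*Total encodings.* Let $\varphi(w_1,\dots,w_m)$ be a satisfiable 3CNF formula, and let $b^*$ be its lexicographically greatest satisfying assignment. Deciding whether $b^*_m=1$ is $\Delta_2^p$-hard [19].

For each $i$, take an encoding $(B^i,\mathcal E^i,L^i)$, on its own variables, of the following list of clauses: those of $\varphi$, the unit clause $w_i$, and both unit clauses $w_j$ and $\neg w_j$ for each $j<i$. Unit clauses are written with a repeated literal. Let $\psi_i$ consist of $\varphi$, the clause $w_i$, and the unit clauses $w_j=b_j^*$ for $j<i$. Then $\psi_i$ is satisfiable exactly when $b_i^*=1$.

Say that $\theta$ *certifies* $b_1\cdots b_j$ if one of the following holds for each $i\le j$:

- $b_i=1$, and $\varphi$ has a satisfying assignment that begins with $b_1\cdots b_i$;
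- $b_i=0$, and $\theta$ satisfies an equation of $L^i$.

A rule circuit can guess and verify a certified string. In encoding $i$, impose the exclusions for $\varphi$ and $w_i$ unconditionally. Impose those for $w_j=c$ when a certified string of length $j$ ends in $c$. Add a fatal rule that fires when a certified string of length $m$ ends in $1$.

Every counterexample certifies all prefixes of $b^*$, by induction. Indeed, once the prefixes shorter than $i$ are certified, it solves $B^i\cup\mathcal E^i_{\psi_i}$. If $b_i^*=0$, it must then satisfy an equation of $L^i$. So there is no counterexample when $b_m^*=1$.

Suppose $b_m^*=0$. By totality, each $B^i\cup\mathcal E^i_{\psi_i}$ has a solution. Choose one, avoiding all equations of $L^i$ when $b_i^*=1$. By induction on length, the combined assignment certifies only prefixes of $b^*$. It therefore satisfies every exclusion whose rule fires, and the fatal rule does not fire. It is a counterexample. ∎

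**Proof of Theorem 4.1.** Given $m$ variables and a finite set of constants containing those of $F$, form a *sample*. It consists of $\bot$, the constants, and $m$ points in each open interval that the constants determine. Every solution can be moved into the sample by an order automorphism that fixes the constants. The pseudo-solutions supported on the sample are the rational solutions of a linear program of polynomial size.

If $F$ is locally complete, this program decides satisfiability. If $F$ has local equations, let $\Sigma\vdash E$ mean that all solutions of the program respect $E$. This is a derivation procedure. Lemma 4.2 now gives all the upper bounds.

Lemma 4.3 gives the lower bounds in cases 1 and 4. In case 2, some unsatisfiable system has a pseudo-solution, so Theorem 4.4 gives an encoding.

In case 3, some system has a solution $\beta$ and entails an equation $E$ that a pseudo-solution $\nu_0$ does not respect. Let $\nu$ be the average of $\nu_0$ and the point mass at $\beta$. Then $\nu$ does not respect $E$, and $\beta$ satisfies every equation that $\nu$ respects. Theorem 4.4, with the constants of $E$ included in $K$, gives a total encoding. Lemma 4.3 completes both cases. ∎

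### A.3 Proof of Theorem 4.4

We use two published theorems. A *polymorphism* of a structure is an operation that preserves its relations. A structure is a *model-complete core* if every endomorphism agrees with an automorphism on each finite set. We write $(\mathbf C,S)$ for $\mathbf C$ with the elements of $S$ named by singleton relations. A polymorphism $s$ is *pseudo-Siggers* if, for some endomorphisms $e_1,e_2$,

$$e_1s(a,b,a,c,b,c)=e_2s(b,a,c,a,c,b)\quad\text{for all }a,b,c.$$

It is *Siggers* if this holds without $e_1,e_2$. A *pp-formula* is an existentially quantified conjunction of atoms and equalities.

**Theorem A.1** ([5], with [4]). *Let $\mathbf M$ be homomorphically equivalent to a model-complete core $\mathbf C$, both $\omega$-categorical, and let $S\subseteq\mathbf C$ be finite. If $(\mathbf C,S)$ has no pseudo-Siggers polymorphism, then every finite structure is homomorphically equivalent to a structure on some power $\mathbf M^d$ whose relations are pp-definable in $\mathbf M$.*

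A family of nonempty sets $D_v$, one for each variable of a constraint instance, is *arc consistent* if each constraint, restricted to these sets, projects onto each of its sets $D_v$.

**Theorem A.2** ([18], building on [3]). *Let $\mathbf A$ be a finite idempotent algebra with a Siggers operation. Assume that no quotient of a subalgebra with more than one element has a term $p$ satisfying $p(a,a,b)=b=p(b,a,a)$. Consider an instance whose relations are invariant under $\mathbf A$.*

*Suppose there are nonempty sets $D_v$ such that, for every $v$ and $a\in D_v$, some arc-consistent family of subsets $D'_w\subseteq D_w$ has $D'_v=\{a\}$. Then the instance has a solution.*

The assumptions on $\mathbf A$ imply that it generates a congruence meet-semidistributive variety [26]. The conclusion is the completeness of singleton arc consistency for such varieties.

**Shuffling.** Conditioning a level-$j$ pseudo-solution on the values of $i$ variables gives one of level $j-i$. We also need to combine pseudo-solutions.

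Let $\mu^1,\dots,\mu^m$ have level $j$, and let $\lambda$ be a common denominator of their probabilities. For a set $W$ of at most $j$ variables, form a random matrix with one row for each variable of $W$ and with $m$ *segments* of $\lambda$ columns. Segment $i$ lists assignments with the exact frequencies of $\mu_W^i$, in uniformly random order. The segments are independent.

Deleting rows gives the random matrix for a subset of $W$. So applying a constraint-preserving map of arity $m\lambda$ to each row gives a level-$j$ pseudo-solution. The *rows of $x$* are the tuples whose $i$-th segment has the frequencies of $\mu^i_x$, for every $i$.

Now assume the hypothesis of Theorem 4.4.

**Step 1: separating the variables.** Let $\mu^1,\dots,\mu^m$ be all conditionings of $\nu$ on the values of one or two variables, taken at level $r+2$. Let $Z$ consist of $K$ and all values that occur.

Form a system with a variable for each $\rho\in Z^{m\lambda}$. Include every basic condition and exclusion, over these variables and $K$, that holds under all coordinate projections. The projections solve this system, so by convexity it has a generic solution $f$. We view $f$ as a map on $Z^{m\lambda}$. It has the following properties:

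- It preserves the constraints of $\Sigma$.
- It takes the value $\bot$ exactly on the tuples that contain $\bot$.
- It is injective on null-free tuples.
- It takes a value $c\in K$ exactly on $(c,\dots,c)$.

Shuffle with $f$ to obtain $\nu'$, of level $r+2$. Let $Y$ be the set of variables $z$ for which $\nu$ does not respect $z=z$. Every row of such a variable contains $\bot$, so it is always null under $\nu'$. All other variables are never null.

Consider two terms outside $Y$, each a variable or a constant of $K$. If $\nu$ respects their equality, so does $\nu'$. Otherwise they take two different fixed values throughout some segment, so their supports under $\nu'$ are disjoint.

The respected equations form an equivalence relation on these terms. Replace the variables, one at a time, by representatives of their classes, choosing a constant when possible. Call the resulting system $\Sigma'$, and let $X$ be its variables outside $Y$. Then $\nu'$ is a level-$(r+2)$ pseudo-solution of $\Sigma'$.

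No solution of $\Sigma'$ nulls $Y$ and maps $X$ injectively into $\mathbb Q\setminus K$. Such a solution would give a solution of $\Sigma$ that satisfies only respected equations. Constraints without variables from $X$ hold when $Y$ is null. In particular, $X\neq\emptyset$.

**Step 2: a colored structure.** Partition $\mathbb Q\setminus K$ into dense sets $Q_x$, for $x\in X$, so that $Q_x$ contains the support of $x$ under $\nu'$. The points of $Q_x$ have *color* $x$. The structure $\mathbf M$ has domain $\mathbb Q\setminus K$ and the following relations:

- each set $Q_x$, and the restrictions of $\le$ and $<$ to it;
- for each constraint of $\Sigma'$ whose distinct variables from $X$ are $x_1,\dots,x_j$, with $j\geq1$, the tuples of $Q_{x_1}\times\dots\times Q_{x_j}$ that satisfy it when $Y$ is null.

Membership in these relations depends only on colors and on the order type over $K$. By Step 1,

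$$\text{no choice of points }\theta(x)\in Q_x\text{ satisfies all constraints of }\Sigma'\text{ with }Y\text{ null}.\tag{2}$$

By back-and-forth, the points of given colors in any two open intervals are isomorphic as colored orders. Likewise, finite color-preserving increasing maps between them extend to isomorphisms.

**Step 3: its core.** A *layout* is a finite set of disjoint open intervals that avoid $K$, called *blocks*, each with a nonempty set of colors. Endpoints may be real or infinite. A *piece* consists of the points of one of these colors in its block. A layout induces a substructure of $\mathbf M$ on the union of its pieces. Shrinking the blocks to subintervals gives an isomorphic substructure.

The structure $\mathbf M$ itself comes from a layout. Among the layouts to which $\mathbf M$ maps homomorphically, choose one with the fewest pieces, and subject to that with the most blocks. Call its structure $\mathbf C$. Let $e$ be an endomorphism of $\mathbf C$. It preserves colors and is strictly increasing on each color.

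First, $e$ maps each piece into itself. By monotonicity, we can shrink every block to an initial subinterval so that each shrunken piece is mapped into a single piece. By minimality, all pieces are hit. The induced map on the pieces of each color is then a monotone bijection, and hence the identity. The same holds for final subintervals, and monotonicity gives the claim.

Second, $e$ is increasing on each block. Otherwise some block contains $a<b$, of different colors, with $e(b)<e(a)$. Choose an irrational $\zeta$ between $e(b)$ and $e(a)$. Shrink the block to a subinterval of $(a,b)$ on which each piece is mapped to one side of $\zeta$. The color of $a$ lands above $\zeta$, and the color of $b$ lands below it. Splitting the block at $\zeta$ gives a layout to which $\mathbf M$ maps, with equally many pieces and one more block. This contradicts our choice.

Thus $e$ agrees with an automorphism on each finite set, and $\mathbf C$ is a model-complete core. Both $\mathbf C$ and $\mathbf M$ are $\omega$-categorical, as reducts of such colored orders.

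In Steps 4 to 6 we assume that $(\mathbf C,S)$ has a pseudo-Siggers polymorphism for every finite $S$, and we contradict (2).

**Step 4: a finite algebra.** Fix $S$. The *spans* are the points of $S$ and the open intervals into which $S$ cuts the blocks. A *cell* is a nonempty set consisting of all points of $\mathbf C$ of one color in one span. By Step 3, endomorphisms of $(\mathbf C,S)$ map every cell into itself. Polymorphisms are monotone on each color, so they too preserve every cell.

Let $s$ be a pseudo-Siggers polymorphism of $(\mathbf C,S)$. In each open span choose disjoint intervals $U^1<U^2<\cdots$. For each cell $c$ of that span, choose $c^j\in c\cap U^j$. For a singleton cell, let $c^j$ be its point.

For cells $c_1,\dots,c_6$ of one color, the cell of $s(c_1^j,\dots,c_6^j)$ is nondecreasing in $j$. It therefore has a constant value $g(c_1,\dots,c_6)$ for all $j\ge j_0$, and one $j_0$ works for all tuples. Let $\iota$ be a self-embedding of $(\mathbf C,S)$ that moves each open span into its interval $U^{j_0+1}$. By monotonicity, the polymorphism

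$$s'(a_1,\dots,a_6)=s(\iota a_1,\dots,\iota a_6)$$

maps $c_1\times\dots\times c_6$ into $g(c_1,\dots,c_6)$. On cells of one color, $g$ is idempotent, monotone and Siggers.

Order all cells linearly, first by color and then by position. On a tuple of mixed colors, let $g$ return the greatest cell of the least color present. This extension is still idempotent, monotone and Siggers. Let $\mathbf A$ be the algebra of cells with the operation $g$. On cells of one color, each term in $g$ is realized by the same term in $s'$.

The algebra $\mathbf A$ meets the assumptions of Theorem A.2. Indeed, a nontrivial quotient of a subalgebra separates two consecutive elements $a<b$ of that subalgebra. Terms preserve $\{a,b\}$, since they are idempotent and monotone. A term $p$ as in the theorem would then give $p(a,a,b)=b$ and $p(a,b,b)=a$, contrary to monotonicity.

**Step 5: symmetric terms.** Let $\mu$ be a level-$(j+1)$ pseudo-solution on $X$, with $j\ge r$, in which each $x$ takes values of color $x$ in $\mathbf C$. Let $\mu^1,\dots,\mu^m$ be its conditionings on the value of one variable, and define rows from these. Let $\mathcal P$ be a finite set of automorphisms of $\mathbf C$.

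*Claim.* There is a term $\tau$ of arity $m\lambda$ with the following property. For each $\alpha\in\mathcal P$ and $x\in X$, it takes one value $\chi_\alpha(x)$ on the tuples of cells of $\alpha\rho$, as $\rho$ ranges over the rows of $x$.

To prove this, form an instance over $\mathbf A$ with a variable for each triple $(\alpha,x,\rho)$. Equality constraints join the variables with the same $\alpha$ and $x$. One further constraint, on all variables, allows the tuples

$$\bigl(\tau(\text{cells of }\alpha\rho)\bigr)_{\alpha,x,\rho},$$

as $\tau$ ranges over all terms of arity $m\lambda$. This relation is invariant under $\mathbf A$.

Let $D_{\alpha,x,\rho}$ be the set of cells that meet $\alpha(\operatorname{supp}\mu_x)$. Define $D^i_{\alpha,x,\rho}$ in the same way from $\mu^i$. Each family $D^i$ is arc consistent. This is clear for the equalities, and for the last constraint it is witnessed by the projections onto the columns of segment $i$.

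For $a\in\operatorname{supp}\mu_x$, the family obtained by conditioning on $x=a$ reduces $D_{\alpha,x,\rho}$ to the cell of $\alpha a$. Theorem A.2 therefore gives a solution, which proves the claim.

**Step 6: rounding.** Map $\nu'$ homomorphically into $\mathbf C$. Apply Step 5 with $S=\emptyset$ and $\mathcal P=\{\mathrm{id}\}$, and shuffle with the resulting term in $s'$. This gives a level-$(r+1)$ pseudo-solution $\mu$ in which each variable stays in one piece. Different variables have disjoint supports, because their colors differ.

For each block $I$, let $Z_I$ be the union of the supports that lie in $I$. Choose a large number $H$ of disjoint subintervals of $I$. In each of them, choose one point of each color of $I$. Let $S$ consist of all these points, over all blocks.

A *placement* selects $|Z_I|$ of the subintervals in every block $I$. It sends the $i$-th smallest point of $Z_I$ to the chosen point of the same color in the $i$-th selected subinterval. Extend each placement to an automorphism of $\mathbf C$, and apply Step 5 to $\mu$, this $S$, and all placements. The resulting cells have two properties:

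- The cell $\chi_\alpha(x)$ depends only on the restriction of $\alpha$ to $\operatorname{supp}\mu_x$.
- It lies between the least and greatest points of $\alpha(\operatorname{supp}\mu_x)$, because $\tau$ is idempotent and monotone.

Two distinct variables *collide* under $\alpha$ if their cells have the same span. Suppose every placement has a collision, and label each placement by a colliding pair. By the product Ramsey theorem [14], if $H$ is large enough we can retain $2|Z_I|$ subintervals in each block so that all remaining placements have the same label $\{x,y\}$. The required $H$ depends only on $|X|$ and the numbers $|Z_I|$.

The variables $x$ and $y$ lie in one block. In that block, pass from the lowest remaining placement to the highest, moving one point at a time and starting with the largest. The supports of $x$ and $y$ are disjoint, so each move leaves one of their two cells unchanged. Their common span therefore never changes. But it begins within the range of the lower half of the retained subintervals and ends within the range of the upper half. This is a contradiction.

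So some placement $\alpha$ has no collision. Choose $\theta(x)\in\chi_\alpha(x)$ for every $x$. For a constraint with variables $W\subseteq X$, take any shuffled matrix for $W$. Apply $\alpha$ to its entries, and then apply $\tau$, as a term in $s'$, to its rows. The resulting tuple satisfies the constraint, and its $x$-entry lies in $\chi_\alpha(x)$. The spans are distinct, so this tuple has the same order type over $K$ as $\theta|_W$. Hence $\theta$ satisfies every constraint, which contradicts (2).

**Step 7: the encoding.** Some $(\mathbf C,S)$ therefore has no pseudo-Siggers polymorphism. Apply Theorem A.1 to the Boolean structure with the relations $\{0,1\}^3\setminus\{\sigma\}$, for $\sigma\in\{0,1\}^3$. We obtain tuples $\bar a_0,\bar a_1\in\mathbf M^d$, a map $\pi:\mathbf M^d\to\{0,1\}$, and pp-formulas $\Phi_\sigma$ such that

- $\Phi_\sigma(\bar a_i,\bar a_j,\bar a_l)$ holds whenever $(i,j,l)\ne\sigma$, and
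- $\Phi_\sigma(\bar u_1,\bar u_2,\bar u_3)$ implies $(\pi\bar u_1,\pi\bar u_2,\pi\bar u_3)\ne\sigma$.

Given $\varphi$, introduce $d$ variables for each Boolean variable. For each clause, take a copy of $\Phi_\sigma$ with fresh quantified variables, where $\sigma$ is the pattern that falsifies the clause.

For a truth assignment $b$, define $\theta_b$ as follows. The variables for $w$ receive $\bar a_{b(w)}$. In a satisfied clause, choose witnesses for $\Phi_\sigma$. In a falsified clause, take the coordinatewise median of witnesses for the three patterns adjacent to $\sigma$. On the free variables, this median has the prescribed values.

The median preserves equalities, colors, and the comparisons $\le$ and $<$, including those with constants. Disequalities of $\Sigma'$ hold automatically, since they compare two different colors or a color with a constant. Equations of $\Sigma'$ that involve $X$ have the form $x=x$.

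So $\theta_b$ gives every position of every atom its required color. It satisfies all atoms, except possibly those that come from exclusions and belong to falsified clauses.

Identify the variables joined by equalities, and discard those that then occur in no atom. By the preceding paragraph, the atoms require a unique color of each remaining variable. Add the variables $Y$, shared by all clauses, and define the encoding as follows.

- The set $B$ contains $v\le v$ for every colored variable. It contains $v\le v'$ for each single-color atom $v\le v'$ or $v<v'$, and all copies of basic conditions of $\Sigma'$.
- The set $\mathcal E_\gamma$ contains the copies of exclusions of $\Sigma'$ that occur in the formula for $\gamma$.
- The set $L$ contains $z=z$ for $z\in Y$, and $v=c$ for colored $v$ and $c\in K$. It also contains $v=v'$ when the colors differ or when $v<v'$ is a single-color atom.

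If $b$ satisfies $\psi$, then $\theta_b$, with $Y$ null, solves $B\cup\mathcal E_\psi$ and satisfies no equation of $L$.

Conversely, take any solution with these properties. It nulls $Y$, avoids $K$, and gives different values to variables of different colors. By density, an order automorphism fixing $K$ moves each variable into its own color. The formulas for the clauses of $\psi$ then hold in $\mathbf M$, with arbitrary values for the discarded variables. Applying $\pi$ gives a satisfying assignment of $\psi$.

Finally, suppose a solution $\beta$ of $\Sigma$ satisfies all respected equations. Then it solves $\Sigma'$ and is non-null on $X$. Give every variable of color $x$ the value $\beta(x)$, and every $z\in Y$ the value $\beta(z)$. This solves $B\cup\mathcal E_\varphi$, so the encoding is total. ∎

### A.4 Proofs for Section 5

The *mixture* of assignments $\theta,\theta'$ is $(1-\varepsilon)\theta+\varepsilon\theta'$, for a sufficiently small rational $\varepsilon>0$. It is null wherever either assignment is null. A mixture preserves the basic conditions that both assignments satisfy. Among finitely many given equations, it satisfies only those that both satisfy. Hence $F$ is convex whenever mixtures preserve $\neg F$.

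**Proof of Theorem 5.1.** If $F$ is closed and $\theta$ satisfies an exclusion, then so does its mixture with any $\theta'$. Thus $F$ is convex. Moreover, a satisfiable system entails exactly the equations that its basic conditions entail. These can be computed in polynomial time by reachability in the graph of comparisons.

This gives a derivation procedure, so $\mathrm{Cont}(F)\in\Theta_2^p$. In case 1 of Theorem 4.1 the problem is NP-complete, and in every other case it is $\Theta_2^p$-hard. ∎

The next lemma uses partitions of digraphs into acyclic sets, in the spirit of [10].

**Lemma A.3.** *Let $F$ be as in Theorem 5.2, with covers $(u_1,v_1)$ and $(u_2,v_2)$ such that $u_1\ne u_2$ and $v_1\ne v_2$. Then $F$ has a 3SAT encoding, which is total if $N\ne\emptyset$.*

*Proof.* After exchanging the two covers if necessary, neither $u_2\preceq u_1$ nor $v_2\preceq v_1$. Indeed, if both orderings failed, either antisymmetry would fail or one cover would lie strictly inside the other.

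For $c\in\{1,2\}$ and $c'=3-c$, there is a point $p_c\in P$ with

$$p_c(u_c)=p_c(v_c)=c,\qquad p_c(u_{c'})<c'<p_c(v_{c'}),$$

and with no other equal coordinates. To find it, contract $(u_c,v_c)$ to an element $m_c$. Insert a new element $m_{c'}$ between $u_{c'}$ and $v_{c'}$, and require $m_1\prec m_2$. A cycle would need $v_2\preceq v_1$ when $c=1$, and $u_2\preceq u_1$ when $c=2$. So there is a linear extension, which we realize with $m_1=1$ and $m_2=2$.

Given $\varphi$, take a vertex for each literal and a vertex for each occurrence of a literal. The digraph $D_1$ has a 2-cycle on each pair of complementary literals and a 3-cycle on the occurrences in each clause. The digraph $D_2$ has a 2-cycle between each occurrence and its literal.

Each vertex $i$ gets a copy $\bar y^i$ of the variables of $F$. The encoding is as follows.

- The set $B$ makes all variables non-null. In each copy, it requires all covers except the two chosen ones. For each arc $i\to j$ of $D_c$, it contains $u_c^i\le v_c^j$.
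- The set $\mathcal E_\gamma$ contains $\neg F(\bar y^i)$ for all literal vertices $i$ and for the occurrences $i$ in $\gamma$.
- The set $L$ contains all equations between distinct variables of one copy.

Suppose a solution of $B\cup\mathcal E_\psi$ satisfies no equation of $L$. Each copy with an exclusion then lies outside $P$. So $v_c^i<u_c^i$ for some $c$, and we give vertex $i$ this type $c$. No cycle of $D_c$ consists of vertices of type $c$, since it would give a strict cycle of values.

Each clause of $\psi$ thus has an occurrence of type 2, whose literal has type 1. Complementary literals do not both have type 1. Hence $\psi$ is satisfiable.

Conversely, take a satisfying assignment of $\psi$. Give true literals type 1 and false literals type 2. Give each occurrence in $\psi$ the type opposite to that of its literal. The vertices of type $c$ are acyclic in $D_c$, so we can give them positive integer ranks $r_i$ that increase along its arcs.

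A vertex $i$ of type $c$ receives $p_c$, modified by

$$v_c^i=c+2r_i\delta,\qquad u_c^i=c+(2r_i+1)\delta,$$

for a small $\delta>0$. A vertex without a type receives a point near $(p_1+p_2)/2$ with distinct coordinates. Every vertex that is not of type $c$ has $u_c^i<c<v_c^i$, with a margin that does not shrink with $\delta$. So all arc conditions hold. This assignment solves $B\cup\mathcal E_\psi$ and satisfies no equation of $L$.

If $N\ne\emptyset$, the all-zero assignment solves $B\cup\mathcal E_\varphi$. ∎

**Proof of Theorem 5.2.** In the tractable cases we decide satisfiability of a system as follows. Null all variables that occur in no comparison. This satisfies every exclusion that contains one of them. After checking the null tests, what remains is a system over $\mathbb Q$. Its constants can be replaced by a strictly increasing chain of variables.

*Case 1.* The filter is closed, so it is convex and the problem is in $\Theta_2^p$. If all covers share their lower end $u$, each remaining exclusion has the form $v_1<u\vee\dots\vee v_j<u$. Systems of such clauses and comparisons are ll-Horn, and are solvable in polynomial time [8]. A shared upper end is symmetric. Lemmas 4.2 and 4.3 give NP-completeness.

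Otherwise two covers differ at both ends, and Lemmas A.3 and 4.3 give $\Theta_2^p$-hardness.

*Case 2.* We check that mixtures preserve $\neg F$. This is clear if either tuple contains a null, or if the first lies outside $P$. Otherwise the first tuple satisfies $s=t$, so it makes every cover an equality. The mixture then violates each cover that the second tuple violates, and it satisfies $s=t$ if the second tuple does. Thus $F$ is convex.

With at most one cover, each remaining exclusion is a comparison $t\le s$ or $s=t$. Satisfiability is then in P, and the problem is NP-complete. With more covers, a maximal chain from $s$ to $t$ contains two consecutive covers, which differ at both ends. Lemmas A.3, 4.2 and 4.3 give $\Delta_2^p$-completeness.

*Case 3.* We show that $F$ is not convex. If $|N|\ge2$, consider the system stating $\bar y\in P$ and $\neg F(\bar y)$. It entails the disjunction of the equations for $N$. By minimality of $N$, each of them is the only true one in some solution, so none is entailed.

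Otherwise $N=\{\{s,t\}\}$, and some cover $(u,v)$ does not lie between $s$ and $t$. Identifying $s$ with $t$ then does not force $v\le u$. After a translation, we obtain $p\in P$ with $p(s)=p(t)$ and $p(u)<0<p(v)$.

There is also a point $p'$ with distinct coordinates that violates only the cover $(u,v)$ and has $p'(u),p'(v)$ arbitrarily close to $0$. To find it, contract this cover, take a linear extension, and perturb.

Take two non-null copies of the variables. In each, require $\neg F$ and all covers except $(u,v)$. Add $u^1\le v^2$ and $u^2\le v^1$. The two copies cannot both violate $(u,v)$, so the system entails $s^1=t^1\vee s^2=t^2$. The solutions $(p,p')$ and $(p',p)$ show that it entails neither equation. ∎

**Proof of Theorem 5.3.** Let the heads be $\bar x$ and $\bar x'$. Assume that all columns of $\bar x'$, except possibly the first, hold join variables. If $q$ can return a null in one of these other columns, containment fails, and this is easy to check.

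Otherwise containment is the conjunction of two Boolean containments, according to whether $x_1$ is null. For the non-null case, add fresh atoms $\mathrm{Ans}(\bar x)$ and $\mathrm{Ans}(\bar x')$ to the two queries. For the null case, omit the first column from these atoms and add $\mathsf{null}(x_1)$ and $\mathsf{null}(x'_1)$.

Both are instances of $\mathrm{Cont}(\mathsf{null}(y))$, after adding to both queries of the first instance a fresh atom whose variable is required to be null. For this filter, an exclusion is the basic condition $y=y$. The filter is therefore convex, and satisfiability of its systems is in P. Lemma 4.2 gives membership in NP, and hardness is inherited from ordinary CQ containment [12].

For two columns, membership in $\Pi_2^p$ follows by guessing a canonical database. For hardness, let $F=\mathsf{null}(y_1)\wedge\mathsf{null}(y_2)$. The system $\{\neg F(a,b)\}$ entails $a=a\vee b=b$ and neither disjunct. Use it in the reduction behind (1). The only conditions of $q$ are then $\mathsf{null}(z_1)$ and $\mathsf{null}(z_2)$, where $\bar t_*=(z_1,z_2)$.

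Delete these conditions and the filter of $q'$. Give $q$ the head $(z_1,z_2)$ and $q'$ the head $(y_1,y_2)$. Add a rule with tuple $\bar t_*$ that fires when $z_1=z_1$ or $z_2=z_2$ holds.

If $z_1$ or $z_2$ is non-null, this rule makes $q'$ return the head of $q$. If both are null, $q'$ returns $(\bot,\bot)$ exactly when the original Boolean query is true. So (1) holds for the new pair, and containment is $\Pi_2^p$-hard. ∎
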